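# Limits to Information Theory-Based Discovery of Equivariances: Arbitrary Group Profiles and an NP-Hard Choice of Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse description of a system can have symmetries that the system itself lacks. The Intertwining Information Bottleneck of Charvin, Catenacci Volpi and Polani turns this idea into a definition. Soft equivariances of a channel are pairs of stochastic maps that leave unchanged an optimal compression preserving an amount $\lambda$ of the input-output mutual information. They were expected to accumulate as $\lambda$ decreases. We show that they can instead follow an arbitrary profile, even for finite, fully supported channels with uniform output. At any one resolution, the soft equivariances form a disjoint union of polytopes indexed by a finite group. Any finite list of finite groups can be prescribed on any disjoint compact intervals of $\lambda/I(X;Y)\in(0,1)$. Moreover, a channel of size polynomial in $m$ can pass through $2^m$ non-isomorphic groups. It is NP-hard to decide whether some $\lambda$ between $I(X;Y)/4$ and $3I(X;Y)/4$ admits a soft equivariance that acts non-trivially on the output. Our examples have very small mutual information, and their optimal compressions have rank two throughout the range concerned.

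## 1. Introduction

An agent with limited information-processing resources must ignore some features of its environment. If these are the features that break a symmetry, then the agent's description is more symmetric than the environment. One may therefore hope to find symmetries by compressing, with increasingly approximate ones appearing as the compression gets stronger.

Charvin et al. (2023) formalised this idea for the equivariances of probabilistic channels, using a variant of the Information Bottleneck (Tishby et al., 2000) called the Intertwining Information Bottleneck (IIB). They proved that, for uniform output, its lossless solutions characterise the exact equivariances. They then used the lossy solutions to define a semigroup of stochastic, or *soft*, equivariances at each resolution $\lambda$. They expected this semigroup to grow as $\lambda$ decreases, and conjectured in support that the kernel of the compression grows in dimension. They also asked how to solve the quadratic system that defines the semigroup. Later experiments with a related bottleneck did find nested symmetries, appearing at bifurcations of the solution (Charvin et al., 2026).

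Here we determine how much of this picture holds in general. We first solve the quadratic system, and find that it attaches a finite group to each compression. We then show that *this group can depend on the resolution in an arbitrary way*. In fact, a channel of polynomial size can read the binary digits of $\lambda/I(X;Y)$, run a given Boolean circuit on them, and switch symmetries on or off according to the result. This gives an exponential lower bound on the number of groups met along the path, and makes the search over resolutions NP-hard. The kernel has constant dimension while all this happens, so the kernel conjecture, whether true or not, cannot imply nestedness.

Several ingredients have precedents. The closest analogue we know of our structure theorem is the result of Zhang and Tepedelenlioğlu (2014) that, under non-degeneracy conditions, channels which simulate each other differ by permutations. We solve the IIB through the classical link between rate-distortion problems and mixture likelihoods (Lindsay, 1983; Rose, 1994; Banerjee et al., 2005). Our encoding of circuits uses the inequalities of McCormick (1976) for a product. That very little non-convexity can make linear programming NP-hard goes back at least to Matsui (1996). The main new step is to realise an arbitrary one-parameter linear feasibility problem inside an optimal compression.

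**Assumptions and notations:** The sets $\mathcal X,\mathcal Y$ are finite, $p(X,Y)$ is fully supported, and $p(Y)$ is uniform, as in the original definition of soft equivariances. Bottlenecks take values in $\mathcal T=\mathbb N$. We write $C(\mathcal A,\mathcal B)$ for the channels from $\mathcal A$ to $\mathcal B$, $C(\mathcal A)$ for $C(\mathcal A,\mathcal A)$, and $\mathrm{Bij}(\mathcal A)$ for the permutations of $\mathcal A$. The rank and kernel of a channel are those of its transition matrix. A permutation of $\mathcal V\subseteq\mathcal Y$ is extended to $\mathcal Y$ by the identity and viewed as a deterministic channel. Logarithms are natural.

## 2. The Intertwining Information Bottleneck and the group of a compression

An *exact equivariance* is a pair of permutations $(\sigma,\tau)$ with $p(\tau y|\sigma x)=p(y|x)$ for all $x,y$. For $0\le\lambda\le I(X;Y)$, the IIB problem is

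$$
\operatorname*{arg\,min}_{\substack{\kappa\in C(\mathcal X\times\mathcal Y,\mathcal T):\\ D(\kappa(p(X,Y))\,\|\,\kappa(p(X)p(Y)))=\lambda}} I_\kappa(X,Y;T). \tag{1}
$$

A pair $(\mu,\eta)\in C(\mathcal X)\times C(\mathcal Y)$ is a *$\lambda$-equivariance* if, for some solution $\kappa$ of (1),

$$
\kappa\circ(\mu\otimes\eta)=\kappa. \tag{2}
$$

Let $S_\kappa$ be the semigroup of pairs satisfying (2). It depends only on $\ker\kappa$. To describe it, we regard $\kappa$ as an $\mathcal X\times\mathcal Y$ array with vector entries $K(x,y):=\kappa(T|x,y)$.

**Definition 1.** Let $\mathcal X_0\subseteq\mathcal X$ contain one input for each vertex of the convex hull of the rows $K(x,\cdot)$. Define $\mathcal Y_0\subseteq\mathcal Y$ in the same way from the columns. The *group of $\kappa$* is

$$
\Gamma_\kappa:=\{(\sigma,\tau)\in\mathrm{Bij}(\mathcal X_0)\times\mathrm{Bij}(\mathcal Y_0):\ K(\sigma a,\tau b)=K(a,b)\ \text{ for all } a\in\mathcal X_0,\ b\in\mathcal Y_0\}.
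$$

**Theorem 2.** For every $\kappa\in C(\mathcal X\times\mathcal Y,\mathcal T)$, the set $S_\kappa$ is the disjoint union, over $(\sigma,\tau)\in\Gamma_\kappa$, of the non-empty polytopes $\mathcal A_\tau\times\mathcal B_\sigma$, where

$$
\begin{aligned}
\mathcal A_\tau&:=\Big\{\mu\in C(\mathcal X):\ \sum_{x'}\mu(x'|x)K(x',\tau b)=K(x,b)\ \text{ for all } x\in\mathcal X,\ b\in\mathcal Y_0\Big\},\\
\mathcal B_\sigma&:=\Big\{\eta\in C(\mathcal Y):\ \sum_{y'}\eta(y'|y)K(\sigma a,y')=K(a,y)\ \text{ for all } a\in\mathcal X_0,\ y\in\mathcal Y\Big\}.
\end{aligned}
$$

On the piece indexed by $(\sigma,\tau)$, the channel $\mu$ sends each $a\in\mathcal X_0$ to inputs with the same row as $\sigma a$, and $\eta$ sends each $b\in\mathcal Y_0$ to outputs with the same column as $\tau b$. The resulting map $S_\kappa\to\Gamma_\kappa$ is a homomorphism.

*Proof.* See Appendix A. ∎

Thus $\Gamma_\kappa$ is the group of connected components of $S_\kappa$. Intuitively, an input whose row is a mixture of other rows cannot break a symmetry, because $\mu$ may replace it by that mixture. Only the vertices count.

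The theorem also solves the quadratic system (2) when $\kappa$ is given as a finite rational array. Linear programming finds $\mathcal X_0$ and $\mathcal Y_0$. The group $\Gamma_\kappa$ is then the group of side-preserving automorphisms of an edge-coloured bipartite graph, so generators can be found in quasi-polynomial time (Mathon, 1979; Babai, 2016). Each piece is described by linear constraints.

## 3. Limits to soft equivariance discovery

We now let the resolution vary. Write

$$
\mathrm{Out}(\kappa):=\{\eta:\ (\mu,\eta)\in S_\kappa\text{ for some }\mu\}.
$$

In our examples, $\mathrm{Out}(\kappa)$ will be a group of permutations isomorphic to $\Gamma_\kappa$.

We call $p(X,Y)$ *admissible* if it is rational and fully supported, $p(Y)$ is uniform, and the identity pair is the only exact equivariance. We say that $p$ *has group $G$ at $s$* if problem (1) with $\lambda=s\,I(X;Y)$ has a solution, and every solution $\kappa$ has rank two and satisfies $\mathrm{Out}(\kappa)=G$.

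**Theorem 3.** Let $\mathcal V$ be a non-empty finite set, $G_1,\dots,G_J$ subgroups of $\mathrm{Bij}(\mathcal V)$, and $L_1,\dots,L_J$ pairwise disjoint compact intervals in $(0,1)$. There is an admissible $p(X,Y)$ with $\mathcal V\subseteq\mathcal Y$ that has group $G_j$ at every $s\in L_j$, for each $j$.

*Proof.* See Appendices B and C. ∎

By Cayley's theorem, every finite sequence of finite groups therefore occurs. In particular, the semigroups are not nested in either direction. A symmetry can appear under compression, vanish under further compression, and return any number of times.

Complicated profiles do not require large channels. A *relation* on $\mathcal V$ will mean a non-empty set $R$ of tuples of a common positive length, each with distinct entries. Let $\mathrm{Aut}(R)$ be the group of permutations of $\mathcal V$ preserving $R$. An empty intersection of such groups is $\mathrm{Bij}(\mathcal V)$.

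**Theorem 4.** Let $R_1,\dots,R_J$ be relations on $\mathcal V$, let $\mathsf C:\{0,1\}^m\to\{0,1\}^J$ be a Boolean circuit, and let $1/\varepsilon\ge4$ be an integer. In time polynomial in $1/\varepsilon$ and the size of these data, one can construct an admissible $p(X,Y)$ with $\mathcal V\subseteq\mathcal Y$ and the following property.

For $s\in[\varepsilon,1-\varepsilon]$, let $b(s)\in\{0,1\}^m$ be the binary representation of $\lfloor2^ms\rfloor$. Then $p$ has a group $G(s)$ at $s$, and

$$
G(s)\subseteq\bigcap_{j:\ \mathsf C_j(b(s))=1}\mathrm{Aut}(R_j).
$$

Equality holds whenever $2^ms$ is at distance at least $\varepsilon$ from the integers.

*Proof.* See Appendices B and C. ∎

Intuitively, the likely inputs of the channel determine the optimal compression, and the rare inputs are free to be placed as we wish. As $\lambda$ varies, their rows move. The rows that encode $R_j$ become vertices, and so break symmetries, when a certain system of linear inequalities depending on $\lambda$ becomes feasible.

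**Corollary 5.**

(i) For every $m$, there is an admissible $p(X,Y)$ of bit-length polynomial in $m$ that has $2^m$ pairwise non-isomorphic groups, each on an interval of resolutions.

(ii) Given an admissible $p(X,Y)$, it is NP-hard to decide whether there are $\lambda\in[I(X;Y)/4,\,3I(X;Y)/4]$ and a $\lambda$-equivariance $(\mu,\eta)$ with $\eta\ne\mathrm{id}$.

*Proof.* Apply Theorem 4 with $\varepsilon=1/4$ and a circuit on $m+2$ digits that ignores the first two. Every word $b\in\{0,1\}^m$ is read on a subinterval of $[1/4,1/2]$ where equality holds.

(i) Let $\mathcal V$ be the vertex set of disjoint directed cycles whose lengths $\ell_1,\dots,\ell_m$ are the first $m$ primes. Always impose the edge relation, and impose a relation marking one point of the $i$-th cycle when $b_i=1$. The group has order $\prod_{i:b_i=0}\ell_i$, and these orders are distinct.

(ii) Given a Boolean formula in $m$ variables, take $\mathcal V=\{1,2\}$ and $R_1=\{(1)\}$, and let $\mathsf C$ compute the negation of the formula. If the formula is unsatisfiable, $G(s)$ is trivial for all $s\in[1/4,3/4]$. Otherwise $G(s)$ contains the transposition for some such $s$. ∎

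These are worst-case results about the exact equation (2). Our channels have exponentially small mutual information and very rare inputs, and (2) gives these inputs the same weight as the others. We do not know whether similar examples exist when $I(X;Y)$ is bounded below, or when (2) is only required approximately and on average.

In short, the soft equivariances of a given compression have a simple structure, but their dependence on the resolution can be as complicated as a Boolean circuit. A guarantee of nestedness needs further assumptions or a different definition. Unless P = NP, so does a polynomial-time search over resolutions.

## Appendix A. Proof of Theorem 2

The vectors $K(x,y)$ span a finite-dimensional subspace $\mathbb W$ of $\ell^1(\mathcal T)$. Equation (2) reads

$$
K(x,y)=\sum_{x',y'}\mu(x'|x)\,\eta(y'|y)\,K(x',y'). \tag{3}
$$

**Every solution lies in a piece.** Let $(\mu,\eta)\in S_\kappa$. Write $K_x:=K(x,\cdot)\in\mathbb W^{\mathcal Y}$, and let $\Pi$ be the convex hull of these rows. The linear map

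$$
(Bv)(y):=\sum_{y'}\eta(y'|y)v(y')
$$

does not increase the norm $\max_y\|v(y)\|_1$. By (3), $K_x=\sum_{x'}\mu(x'|x)BK_{x'}$, so $\Pi\subseteq B\Pi$.

Since $\dim B\Pi\le\dim\Pi$, the two polytopes have the same affine hull, and $B$ is a bijection of that hull. Being non-expanding, $B$ does not increase volume there. Hence $B\Pi=\Pi$, and $B$ permutes the vertices of $\Pi$.

Define $\sigma\in\mathrm{Bij}(\mathcal X_0)$ by $BK_{\sigma a}=K_a$. If $K_x$ equals the vertex $K_a$, extremality forces $\mu(\cdot|x)$ to be supported on inputs $x'$ with $BK_{x'}=K_a$, that is, with $K_{x'}=K_{\sigma a}$. The same argument for columns gives $\tau\in\mathrm{Bij}(\mathcal Y_0)$ and the corresponding support property for $\eta$. These support properties show that $(\mu,\eta)\mapsto(\sigma,\tau)$ respects composition. Evaluating (3) at $(a,b)$, $(x,b)$ and $(a,y)$ gives, respectively, $(\sigma,\tau)\in\Gamma_\kappa$, $\mu\in\mathcal A_\tau$ and $\eta\in\mathcal B_\sigma$.

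**Every piece is non-empty and consists of solutions.** Let $(\sigma,\tau)\in\Gamma_\kappa$. Choose convex weights with $K(\cdot,y)=\sum_{b\in\mathcal Y_0}c(y,b)K(\cdot,b)$. The channel sending $y$ to $\tau b$ with probability $c(y,b)$ lies in $\mathcal B_\sigma$. Symmetrically, $\mathcal A_\tau$ is non-empty.

For any $\eta\in\mathcal B_\sigma$,

$$
\sum_{y'}\eta(y'|y)K(x',y')=\sum_bc(y,b)K(x',\tau b).
$$

Indeed, both sides equal $K(a,y)$ when $x'=\sigma a$, and every row is a mixture of such rows. Averaging over $x'$ with weights $\mu(x'|x)$, for $\mu\in\mathcal A_\tau$, turns the right side into $\sum_bc(y,b)K(x,b)=K(x,y)$. This is (3).

**The pieces are disjoint.** Suppose that $(\mu,\eta)\in\mathcal A_\tau\times\mathcal B_\sigma$ induces $(\sigma',\tau')$ in the first step. Then $K(\sigma a,\tau'b)=K(a,b)=K(\sigma a,\tau b)$ for all $a,b$. The columns $\tau'b$ and $\tau b$ agree on $\mathcal X_0$, hence everywhere, so $\tau'=\tau$. Likewise $\sigma'=\sigma$. ∎

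## Appendix B. From linear inequalities to soft equivariances

**Definition 6.** Fix a rational $\gamma\in(0,1/4]$. A *switch* $\Sigma$ is a finite system of inequalities in one or more real unknowns, each requiring an affine form to be non-negative. It includes the bounds $0\le\cdot\le1$ on every unknown. Its coefficients and constant terms are affine functions of a parameter $s$, with rational coefficients, and are at most $2$ in absolute value for $s\in[0,1]$.

The switch is *on* at $s$ if it has a solution. It is *off* at $s$ if no point makes all the forms at least $-2\gamma$.

Theorems 3 and 4 both follow from the next statement.

**Proposition 7.** Let $R_1,\dots,R_J$ be relations on $\mathcal V$, let $\Sigma_1,\dots,\Sigma_J$ be switches, and let $1/\varepsilon\ge4$ be an integer. In time polynomial in $1/\varepsilon$ and the size of these data, including the bit-length of $\gamma$, one can construct an admissible $p(X,Y)$ with $\mathcal V\subseteq\mathcal Y$ that has a group $G(s)$ at every $s\in[\varepsilon,1-\varepsilon]$, with

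$$
\bigcap_{j:\ \Sigma_j\text{ not off at }s}\mathrm{Aut}(R_j)\ \subseteq\ G(s)\ \subseteq\bigcap_{j:\ \Sigma_j\text{ on at }s}\mathrm{Aut}(R_j).
$$

**Notations.** We write $\mathrm{poly}$ for a positive quantity bounded by a fixed polynomial in $1/\varepsilon$ and the size of the data. The construction depends on an integer $N$. A quantity is *negligible* if its absolute value is at most $e^{-N/\mathrm{poly}}$ for all $N\ge\mathrm{poly}$, uniformly in the other variables. We write $A\approx B$ when $A-B$ is negligible.

Negligibility is preserved by square roots and by multiplication by $2^{\mathrm{poly}}N^{O(1)}$. We take $N$ to be a sufficiently large polynomial, so that each negligible term below is smaller than any margin $2^{-\mathrm{poly}}$ with which it is compared. The symbol $\mathbf 1_A$ denotes the indicator vector of a set or point $A$.

### B.1. Homogeneous form of the switches

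By adding one relation and one switch, we may assume that $R_J$ is a single tuple listing all of $\mathcal V$, and that $\Sigma_J$ contains $-1\ge0$ and so is always off. By adding dummy unknowns and repeating inequalities, we may assume that all switches have the same unknowns and the same number $M$ of inequalities.

Let $\mathcal U$ consist of the unknowns and one more index $o$. Let $a_{ji}(s)\in\mathbb R^{\mathcal U}$ be the coefficient vector of the $i$-th inequality of $\Sigma_j$, with its constant term plus $\gamma$ placed at coordinate $o$.

**Lemma 8.**

(i) If $\Sigma_j$ is on at $s$, some $\xi\in[0,1]^{\mathcal U}$ with $\xi_o=1$ satisfies $\langle a_{ji}(s),\xi\rangle\ge\gamma$ for all $i$.

(ii) If $\Sigma_j$ is off at $s$, then $\min_i\langle a_{ji}(s),\xi\rangle\le-\gamma^2\|\xi\|_\infty/4$ for all $\xi\in\mathbb R^{\mathcal U}$.

*Proof.* Part (i) is immediate. For (ii), put $e=\gamma^2/4$, and suppose that $\|\xi\|_\infty=1$ and all the products exceed $-e$. The bounds on each unknown $k$ give

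$$
-e-\gamma\xi_o<\xi_k<(1+\gamma)\xi_o+e.
$$

Hence $\xi_o>-2e$, and $\xi_o<1/2$ would imply $\|\xi\|_\infty<1$. So $\xi_o\ge1/2$. At the point $(\xi_k/\xi_o)_k$, every form of $\Sigma_j$ is then at least $-\gamma-2e\ge-2\gamma$, a contradiction. ∎

### B.2. Construction of the channel

The output alphabet is the disjoint union

$$
\mathcal Y=\mathcal V\sqcup\mathcal U\sqcup\{y_i,y_i'\}_{i\le M}\sqcup\mathcal F\sqcup\{z_1,\dots,z_J\},\qquad|\mathcal F|=8/\varepsilon.
$$

The outputs in $\mathcal F$ serve to normalise rows. Fix $y_*\in\mathcal F$, and for $v\in\mathbb R^{\mathcal Y}$ put $v^\circ:=v-(\sum_yv_y)\mathbf 1_{y_*}$. Set

$$
n=|\mathcal Y|,\quad h=\frac1{2(n-1)},\quad w_0=1,\quad w_1=1+h,\quad w_2=1-\frac h{n-1},\quad\delta=2^{-N}.
$$

With $\chi(w):=1-w+w\log w$, define

$$
\alpha:=\frac{\chi(w_1)}{\chi(w_1)+(n-1)\chi(w_2)}.
$$

Since $\chi''(w)=1/w$ and $n\ge8/\varepsilon\ge32$, Taylor's formula gives

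$$
\frac{\chi(w_2)}{\chi(w_1)}\le\frac{w_1}{w_2(n-1)^2},\qquad\text{and hence}\qquad1-\frac\varepsilon4\le\alpha<1. \tag{4}
$$

Compute a rational $\tilde\alpha\in[0,1]$ within $2^{-N}$ of $\alpha$.

We specify each input $x$ by its row $w(x,\cdot):=n\,p(\cdot|x)$, which must sum to $n$. There are four families of rows.

1. The *blank row* is constantly $1$.
2. For each $y\in\mathcal Y$, a *control row* equals $w_1$ at $y$ and $w_2$ elsewhere.
3. For each $y\in\mathcal Y$, a *marker row* equals $1+c_y$ at $y$ and $1-c_y/(n-1)$ elsewhere. Here $c_y=1$ on $\mathcal V$, and the other $c_y$ are distinct multiples of $1/n$ in $(1,2]$.
4. For each $j$ there is a *block* of rows $w^{(j)}+D$. The centre $w^{(j)}$, which is not itself a row, equals $1/2$ at $z_j$ and $w_1$ elsewhere. The vectors $D$ are given in the table.

| Type | $D$ | Range |
|---|---|---|
| linear | $\delta v^\circ$ | $v=a_{ji}(0)-\mathbf 1_{y_i}$ and $v=a_{ji}(\tilde\alpha)+\mathbf 1_{y_i'}$ for $i\le M$; $v=\mathbf 1_o\pm\mathbf 1_y$ for $y\in\mathcal V$ |
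| product | $h(\mathbf 1_{y_i}-\mathbf 1_{y_i'})$ | $i\le M$ |
| slack | $\pm h(\mathbf 1_y-\mathbf 1_{\mathcal F}/\lvert\mathcal F\rvert)+\delta\mathbf 1_o^\circ$ | $y\in\mathcal F$ |
| tuple | $\delta^2\big(\sum_kk\,\mathbf 1_{v_k}\big)^\circ$ | $(v_1,v_2,\dots)\in R_j$ |

All rows are distinct, sum to $n$, and have entries in $[1/2,3]$. The value $1/2$ occurs in column $z_j$ exactly for the rows of block $j$. Entries of size at least $2$ occur only at the peaks of the marker rows.

Give each control row probability $\delta/n$ and each block row probability $2^{-N^2}$. Let $Q:=\sum_x(w(x,\cdot)-\mathbf 1_{\mathcal Y})$, where the sum runs over all block rows. The coordinates of $Q$ sum to zero. Give the marker row of $y$ the probability

$$
2^{-N^2}\,\frac{n-1}{n\,c_y}\Big(1+\max_{y'}Q_{y'}-Q_y\Big),
$$

and give the remaining probability to the blank row.

In $\sum_xp(x)(w(x,\cdot)-\mathbf 1_{\mathcal Y})$, the blocks contribute $2^{-N^2}Q$, the markers contribute $-2^{-N^2}Q$, and the other rows together contribute zero. Hence $p(Y)$ is uniform. The distribution is rational, fully supported and computable in polynomial time.

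### B.3. Explicit form of the IIB solutions

Put

$$
r(x,y):=\frac{p(x)p(y)}{p(x,y)}=\frac1{w(x,y)}\in\Theta:=[1/3,2].
$$

Let $\phi(t):=t-1-\log t$, and let $d(r,\theta):=\phi(r/\theta)$ be the Itakura–Saito distortion. Then $\mathbb E\,r=1$ and $I(X;Y)=\mathbb E\,\phi(r)$. For $\beta>0$ and a probability measure $\pi$ on $\Theta$, define

$$
f_\pi(r):=\int e^{-\beta d(r,\theta)}\,d\pi(\theta),\qquad
\Phi(\pi):=-\mathbb E\log f_\pi(r),\qquad
\Psi_\pi(\theta):=\mathbb E\,\frac{e^{-\beta d(r,\theta)}}{f_\pi(r)}.
$$

The next lemma is the standard mixture formulation of a rate-distortion problem, adapted to (1).

**Lemma 9.**

(i) The function $\Phi$ has a minimiser. All minimisers give the same values $f_\pi(r(x,y))$ and the same function $\Psi$. Moreover $\Psi\le1$ on $\Theta$, with equality on the support of every minimiser.

(ii) Suppose the minimiser $\pi$ is unique and has finite support in the interior of $\Theta$. Then

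$$
\kappa_\pi(\theta|x,y):=\pi(\theta)\,e^{-\beta d(r(x,y),\theta)}\big/f_\pi(r(x,y))
$$

solves (1) for $\lambda=\int\phi\,d\pi$, and every solution for this $\lambda$ has the same kernel as $\kappa_\pi$.

*Proof.* (i) Existence follows from weak compactness, and uniqueness of the values from strict convexity of $-\log$. Differentiating $\Phi$ from $\pi$ towards the point mass at $\theta$ gives $\Psi(\theta)\le1$. Since $\int\Psi\,d\pi=1$, equality holds on the support.

(ii) Let $\kappa$ be any channel, with output law $q$. For $q(t)>0$, put $\theta_t:=\mathbb E[r|T=t]$, and let $\pi_\kappa$ be the law of $\theta_T$. The distribution $\kappa(p(X)p(Y))$ gives $t$ the probability $q(t)\theta_t$. The divergence in (1) therefore equals

$$
\lambda_\kappa=-\mathbb E\log\theta_T=\int\phi\,d\pi_\kappa,
$$

and $\mathbb E\,d(r,\theta_T)=I(X;Y)-\lambda_\kappa$. It follows that

$$
I_\kappa(X,Y;T)+\beta\big(I(X;Y)-\lambda_\kappa\big)
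=\Phi(\pi_\kappa)+\mathbb E\,D\Big(\kappa(\cdot|X,Y)\,\Big\|\,\frac{q(\cdot)e^{-\beta d(r,\theta_\cdot)}}{f_{\pi_\kappa}(r)}\Big)\ \ge\ \Phi(\pi). \tag{5}
$$

For $\kappa_\pi$, the identities $\Psi=1$ and $\Psi'=0$ at the atoms say that $q=\pi$ and $\mathbb E[r|T=\theta]=\theta$. So $\kappa_\pi$ attains equality in (5), and solves (1) for the stated $\lambda$.

Any other solution for this $\lambda$ also attains equality. It thus has $\pi_\kappa=\pi$ and

$$
\kappa(t|\cdot)=\frac{q(t)}{\pi(\theta_t)}\,\kappa_\pi(\theta_t|\cdot)\qquad\text{whenever }q(t)>0.
$$

Every atom of $\pi$ is some $\theta_t$, and $\kappa(t|\cdot)=0$ when $q(t)=0$. The kernels therefore coincide. ∎

**Lemma 10.** Let $s\in[\varepsilon,1-\varepsilon]$. Problem (1) with $\lambda=s\,I(X;Y)$ has a binary solution $\kappa(1|x,y)=g(w(x,y))$, and all solutions have its kernel. Here

$$
\log\frac{g(w)}{1-g(w)}=\log\frac u{1-u}+B\Big(\frac1{w_1}-\frac1w\Big), \tag{6}
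$$

with $\tilde\alpha u\approx s$, $u\in[\varepsilon/2,1-\varepsilon/2]$ and $N/\mathrm{poly}\le B\le N\,\mathrm{poly}$.

*Proof.* On the blank and control rows, $r$ takes the three values $r_i=1/w_i$, with masses

$$
P_0\approx1,\qquad P_1=\delta w_1/n,\qquad P_2=\delta(n-1)w_2/n.
$$

All other cells have total mass at most $\mathrm{poly}\cdot2^{-N^2}$. Define $\beta_*$ by $e^{-\beta_*\phi(r_1)}=P_1$, and let $\beta\in[\beta_*/2,2\beta_*]$. Then $N\le\beta\le N\,\mathrm{poly}$. Take a minimiser $\pi$ of $\Phi$, write $f=f_\pi$, and put $\nu_i:=P_i/f(r_i)$. From $\Psi(r_i)\le1$ we get $\nu_i\le1$.

*Location of the atoms.* Use the coordinate $v=\log\theta$, and set $\psi_i(v):=d(r_i,e^v)$. The function $\psi_i$ and its derivative vanish at $\log r_i$, and $\psi_i''=r_ie^{-v}\in[1/6,6]$.

Since $d<4$ on $\Theta^2$, we have $f\ge e^{-4\beta}$. So the marker and block rows contribute negligibly to $\Psi$ and its first two derivatives. The points $\log r_i$ are at least $1/\mathrm{poly}$ apart. On the interval where $\log r_i$ is the nearest of the three, we thus have

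$$
\Psi\approx\nu_ie^{-\beta\psi_i},
$$

and likewise for the first two derivatives in $v$.

If $\Psi=1$ at a point $v$ of this interval, then $\nu_i\approx1$ and $\beta\psi_i(v)\approx0$, so $v\approx\log r_i$. Between two such points we would have

$$
\Psi''\approx\nu_ie^{-\beta\psi_i}\big(\beta^2\psi_i'^2-\beta\psi_i''\big)\approx-\beta<0,
$$

which contradicts $\Psi\le1$. Hence $\Psi=1$ at no more than one point $\theta_i$ of each interval. If this point exists, then $\theta_i\approx r_i$ and $\nu_i\approx1$. Let $q_i$ be its mass under $\pi$, with $q_i=0$ if it does not exist.

*There are at most two atoms.* Since $f(r_0)\ge P_0\approx1$, we have $q_0\approx1$. The atom $\theta_0$ therefore contributes between $\frac12e^{-\beta\phi(r_i)}$ and $2e^{-\beta\phi(r_i)}$ to $f(r_i)$.

As $\phi(1/w)=\chi(w)/w$, inequality (4) gives $\phi(r_2)\le\phi(r_1)/4$. Thus $f(r_2)\ge\frac12\sqrt{P_1}$ and $\nu_2\le2n\sqrt{P_1}\approx0$, so $\theta_2$ does not exist.

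All minimisers are now supported on the same set of at most two points, and $f(r_0)$ determines their weights. The minimiser is therefore unique, and Lemma 9(ii) applies. By uniqueness, compactness and joint continuity of $\Phi$, the minimiser depends continuously on $\beta$. So does $\lambda(\beta):=\int\phi\,d\pi$.

*The range of resolutions.* Let $u$ be the probability that $\kappa_\pi$ outputs $\theta_1$ at a cell with $r=r_1$. If $q_1=0$, then $u=0$, $\theta_0=\mathbb E\,r=1$ and $\lambda(\beta)=0$. Otherwise

$$
u=\nu_1e^{-\beta d(r_1,\theta_1)}\,q_1/P_1,
$$

so $q_1/P_1\approx u$. From $q_0\theta_0+q_1\theta_1=1$ we get $\phi(\theta_0)=O(P_1^2)$. In both cases,

$$
\frac{\lambda(\beta)}{P_1}\approx u\,\phi(r_1),\qquad
\frac{I(X;Y)}{P_1}\approx\phi(r_1)+\frac{P_2}{P_1}\phi(r_2)=\frac{\phi(r_1)}\alpha.
$$

Hence $\lambda(\beta)/I(X;Y)\approx\alpha u$.

At $\beta=\beta_*/2$ we have $f(r_1)\ge\frac12\sqrt{P_1}$, so $\nu_1\approx0$, $q_1=0$ and $\lambda(\beta)=0$. At $\beta=2\beta_*$, the atom $\theta_0$ contributes at most $2P_1^2$ to $f(r_1)\ge P_1$, so $u\approx1$. By continuity and (4), every $s\in[\varepsilon,1-\varepsilon]$ equals $\lambda(\beta)/I(X;Y)$ for some $\beta$.

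For this $\beta$ we have $u\approx s/\alpha$, which gives the claims about $u$. Formula (6) follows from the definition of $\kappa_\pi$, with $B=\beta(1/\theta_1-1/\theta_0)\approx\beta h$. ∎

### B.4. The switches determine the vertices

Fix $s\in[\varepsilon,1-\varepsilon]$ and the strictly increasing function $g$ of Lemma 10. Let $H_x:=(g(w(x,y)))_{y\in\mathcal Y}$, and let $\Pi$ be the convex hull of these rows. Let $H^{(j)}$ be the image of the centre $w^{(j)}$ under $g$.

Put $\Delta:=\delta g'(w_1)\in(0,1]$. Formula (6) has two consequences.

- If $|w-w_1|\ge h/(2|\mathcal F|)$, then $g(w)\approx1$ for $w>w_1$ and $g(w)\approx0$ for $w<w_1$.
- Since $(\log g')'=O(B+1)$ on $[1/2,3]$, we have $(g(w_1+\delta c)-u)/\Delta\approx c$ whenever $|c|\le\mathrm{poly}$.

For $x$ in block $j$, the displacement $H_x-H^{(j)}$ lies in the space $E$ of vectors vanishing at $z_1,\dots,z_J$. Divide it by $\Delta$ for linear and tuple rows, and leave it unscaled for the others. Up to negligible errors, the results are these *model vectors*:

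$$
\begin{array}{ll}
\text{linear:}&v^\circ,\\
\text{product:}&(1-u)\mathbf 1_{y_i}-u\mathbf 1_{y_i'},\\
\text{slack:}&\mathbf 1_y-u\mathbf 1_{\mathcal F}\quad\text{and}\quad(1-u)\mathbf 1_{\mathcal F}-\mathbf 1_y,\\
\text{tuple:}&0.
\end{array}
$$

Since $a_{ji}$ is affine in its parameter, we also have

$$
(1-u)\,a_{ji}(0)+u\,a_{ji}(\tilde\alpha)=a_{ji}(\tilde\alpha u)\approx a_{ji}(s). \tag{7}
$$

**Lemma 11.** If $\Sigma_j$ is on at $s$, every tuple row of block $j$ is a vertex of $\Pi$.

*Proof.* The rows of block $j$ are exactly those minimising the coordinate $z_j$, so their convex hull is a face of $\Pi$. Take $\xi$ from Lemma 8(i), and extend it to $\mathcal Y$ by

$$
\xi_{y_i}=\langle a_{ji}(0),\xi\rangle-\gamma/2,\qquad
\xi_{y_i'}=-\langle a_{ji}(\tilde\alpha),\xi\rangle+\gamma/2,
$$

and by zero elsewhere.

The product of $\xi$ with each linear model vector is $\gamma/2$ or $1$. By (7), its product with each product model vector is at least $\gamma/2$, up to a negligible error. So $\langle\xi,H_x-H^{(j)}\rangle>0$ for linear and product rows.

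The displacement of a slack row is supported on $\mathcal F\cup\{o\}$, so its product with $\xi$ is exactly $g(w_1+\delta)-u>0$. The displacement of a tuple row is supported on $\mathcal V\cup\mathcal F$, so its product with $\xi$ is exactly zero.

The convex hull of the tuple rows of block $j$ is therefore a face of $\Pi$. These rows are coordinate permutations of one another. They lie on a Euclidean sphere, so each is a vertex of that face. ∎

**Lemma 12.** If $\Sigma_j$ is off at $s$, every tuple row of block $j$ is a mixture of the non-tuple rows of that block.

*Proof.* We claim that, for a suitable $\zeta=\gamma^2/\mathrm{poly}$, every $\xi\in E$ with $\|\xi\|_\infty=1$ has product less than $-2\zeta$ with some non-tuple model vector. Suppose instead that all these products are at least $-2\zeta$. In this proof, $O(\cdot)$ may hide a factor $\mathrm{poly}$ independent of $\zeta$.

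Put $S=\sum_{y\in\mathcal F}\xi_y$. The slack vectors give

$$
uS-2\zeta\le\xi_y\le(1-u)S+2\zeta\qquad(y\in\mathcal F).
$$

Both $u|\mathcal F|$ and $(1-u)|\mathcal F|$ are at least $4$. Summing over $\mathcal F$ gives $|S|=O(\zeta)$, and then $|\xi_y|=O(\zeta)$ on $\mathcal F$. We may thus replace $v^\circ$ by $v$ at a cost $O(\zeta)$, and obtain

$$
\xi_{y_i}\le\langle a_{ji}(0),\xi\rangle+O(\zeta),\qquad
-\xi_{y_i'}\le\langle a_{ji}(\tilde\alpha),\xi\rangle+O(\zeta),\qquad
(1-u)\xi_{y_i}-u\xi_{y_i'}\ge-2\zeta. \tag{8}
$$

Together with (7), these imply $\langle a_{ji}(s),\xi\rangle\ge-O(\zeta)$ for every $i$. By Lemma 8(ii), the coordinates of $\xi$ in $\mathcal U$ are $O(\zeta/\gamma^2)$.

The first two inequalities of (8) now bound $\xi_{y_i}$ and $-\xi_{y_i'}$ from above by $O(\zeta/\gamma^2)$. The third then bounds them from below by $-O(\zeta/\gamma^2)$. Finally, the vectors $\mathbf 1_o\pm\mathbf 1_y$ give $|\xi_y|\le\xi_o+O(\zeta)$ on $\mathcal V$. Altogether $\|\xi\|_\infty=O(\zeta/\gamma^2)$, which is less than $1$ for a suitable $\zeta$. This proves the claim.

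Allowing for the negligible errors and undoing the scaling, we find for every $\xi\in E$ a non-tuple row of the block with

$$
\langle\xi,H_x-H^{(j)}\rangle\le-\zeta\Delta\|\xi\|_\infty.
$$

By the separation theorem, the convex hull of the non-tuple displacements contains the $\ell^1$ ball of radius $\zeta\Delta$ about the origin of $E$. The displacement of a tuple row is $\Delta$ times a negligible vector, so it lies in this ball. ∎

### B.5. Conclusion of the proof of Proposition 7

By Lemma 10, every solution has rank two and has the same semigroup as the binary solution $\kappa$.

Among the columns of $H$, column $y$ alone maximises the entry in the marker row of $y$. All columns are therefore distinct vertices of their convex hull. By Theorem 2, $G(s):=\mathrm{Out}(\kappa)$ is the group of permutations of $\mathcal Y$ that preserve the vertex set of $\Pi$, or equivalently $\Pi$ itself. Since such a permutation determines its action on the vertex rows, $G(s)\cong\Gamma_\kappa$.

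*Upper inclusion.* Let $\tau\in G(s)$. The marker row of $y$ alone maximises coordinate $y$, so it is a vertex. For $y\notin\mathcal V$, its peak value $g(1+c_y)$ occurs in no other cell. Hence $\tau y=y$, and $\tau\in\mathrm{Bij}(\mathcal V)$.

If $\Sigma_j$ is on, the tuple rows of block $j$ are vertices by Lemma 11. Their images under $\tau$ are rows with the same entries outside $\mathcal V$. Only the tuple rows of block $j$ have these entries, so $\tau\in\mathrm{Aut}(R_j)$.

*Lower inclusion.* The set of all non-tuple rows is invariant under $\mathrm{Bij}(\mathcal V)$. By Lemma 12, $\Pi$ is the convex hull of these rows and of the tuple rows of the blocks whose switch is not off. Any permutation of $\mathcal V$ that preserves the corresponding relations therefore preserves $\Pi$.

*Exact equivariances.* An exact equivariance $(\sigma,\tau)$ preserves the array $w$. As above, the marker peaks force $\tau\in\mathrm{Bij}(\mathcal V)$, and $\sigma$ then fixes the single tuple row of block $J$. That row has distinct entries on $\mathcal V$, so $\tau=\mathrm{id}$. All rows are distinct, so $\sigma=\mathrm{id}$. Thus $p(X,Y)$ is admissible. ∎

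## Appendix C. Proofs of Theorems 3 and 4

### C.1. Prescribed groups on prescribed intervals

Enlarge the intervals $L_j$ slightly so that they have rational endpoints and remain disjoint in $(0,1)$. Choose $\varepsilon$ so that they lie in $[\varepsilon,1-\varepsilon]$, and $\gamma$ so that their pairwise distances exceed $2\gamma$.

Let $\Sigma_j$ have one dummy unknown and the inequalities $\min L_j\le s\le\max L_j$. It is on throughout $L_j$ and off on the other intervals. Let $R_j$ be the $G_j$-orbit of a tuple listing all of $\mathcal V$, so that $\mathrm{Aut}(R_j)=G_j$. Proposition 7 gives Theorem 3. ∎

### C.2. A switch that reads binary digits and evaluates a circuit

We may assume that $\mathsf C$ consists of $|\mathsf C|$ gates, each a binary AND or a NOT. Introduce unknowns $B_1,\dots,B_m$, unknowns $Z_{ik}$ for $i<k\le m$, and one unknown for each gate. All are constrained to $[0,1]$. Write $Z=P\wedge P'$ for the inequalities

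$$
Z\le P,\qquad Z\le P',\qquad Z\ge P+P'-1,
$$

and define the affine forms

$$
E_k:=s-2^{-k}-\sum_{i<k}2^{-i}B_i,\qquad
F_k:=(s-2^{-k})B_k-\sum_{i<k}2^{-i}Z_{ik}.
$$

The switch $\Sigma_j$ imposes:

- $Z_{ik}=B_i\wedge B_k$ for all $i<k$;
- $F_k\ge0$ and $F_k\ge E_k$ for all $k$;
- $Z=P\wedge P'$ at each AND gate and $Z=1-P$ at each NOT gate, with $B_1,\dots,B_m$ as the circuit's inputs;
- that the unknown of the $j$-th output is at least $1$.

Let $b=b(s)$ and $e_k:=s-2^{-k}-\sum_{i<k}2^{-i}b_i$. Then $b_k=1$ exactly when $e_k\ge0$.

Suppose first that $\mathsf C_j(b)=1$. Set $B_k=b_k$ and $Z_{ik}=b_ib_k$, and give the gates their Boolean values. Then $E_k=e_k$ and $F_k=b_ke_k=\max(e_k,0)$. All constraints hold, so $\Sigma_j$ is on.

Suppose now that $\mathsf C_j(b)=0$ and that $2^ms$ is at distance at least $\varepsilon$ from the integers. Then $|e_k|\ge\varepsilon2^{-m}$ for all $k$. Take

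$$
\gamma:=\tfrac18\,3^{-|\mathsf C|}\big(\varepsilon2^{-m-2}\big)^m,
$$

which has polynomial bit-length. Assume that some point violates each inequality by at most $2\gamma$.

If $|B_i-b_i|\le\omega$ for all $i<k$, where $\omega\ge2\gamma$, the inequalities for $Z_{ik}$ give $|Z_{ik}-b_iB_k|\le2\omega$. Hence $|F_k-e_kB_k|\le2\omega$ and $|E_k-e_k|\le\omega$, so

$$
e_kB_k\ge-3\omega,\qquad e_kB_k\ge e_k-4\omega.
$$

Use the first inequality if $e_k<0$ and the second if $e_k>0$. With $-2\gamma\le B_k\le1+2\gamma$, this gives $|B_k-b_k|\le2^{m+2}\omega/\varepsilon$.

By induction, every $B_k$ is within $2\gamma(2^{m+2}/\varepsilon)^m$ of $b_k$. Each gate multiplies the error bound by at most $3$. The unknown of the $j$-th output is therefore at most $1/4$, although it must be at least $1-2\gamma$. This contradiction shows that $\Sigma_j$ is off.

Proposition 7, applied to these switches, gives Theorem 4. ∎
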